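\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rf}{\mathcal{F}}
\newcommand{\dt}{\mathcal{T}}
\newcommand{\rl}{\mathcal{R}}
\newcommand{\class}{\mathcal{C}}
\newcommand{\outf}{\mathrm{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\NS}{NS}

\begin{document}

\title{Explaining Random Forests using Defeasible Rules:\\ Nearly Tight Length Bounds for Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
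\maketitle

\begin{abstract}
A global explanation of a random forest should account for almost all of its decisions with short reasons. Almost sufficient reasons cannot always do this: their length can be linear in the number $t$ of trees. We show that the worst case improves quadratically when reasons may defeat each other. Fix $\eta,\varepsilon>0$ and the number of classes. Under any product distribution, every forest with $t$ trees, $m$ leaves and depth $d$ agrees, up to error $\varepsilon$, with an ordered list of rules of length $d^{O(1)}m^{\eta}\sqrt{t}$. No assumption on margins is needed, and leaves may carry arbitrary real scores. For forests of size polynomial in $t$ over uniform Boolean features, of any depth, this gives $\exp(t^{1/2+o(1)})$ rules of length $t^{1/2+o(1)}$. The exponent $1/2$ is optimal in both bounds, and independence of the features cannot be dropped. The list is an argumentation graph, and the rule that it accepts for a given input can be generated in expected polynomial time without building it.
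\end{abstract}

\section{Introduction and Related Work}

A random forest \cite{Breiman} decides by a vote among $t$ decision trees. Potyka, Yin and Toni \cite{PYT} represent this vote as a bipolar argumentation graph and search it for global explanations. In particular, they look for \emph{$\delta$-sufficient reasons}: sets of feature conditions under which a class has probability at least $\delta$. Their experiments find such reasons of length one and two. Their work leaves open how long reasons must be if they are to explain almost all decisions of a forest, and whether conflicts between arguments can make them shorter.

We answer both questions asymptotically for independent features. If the trees have depth $d$, the active paths of all trees form a sufficient reason of length at most $td$. Allowing a small error does not remove the linear dependence on $t$, even for logarithmic depth. Allowing conflicts does. We consider \emph{rule lists} (decision lists \cite{Rivest}), in which a rule holds unless an earlier rule defeats it. Our main result, Theorem~\ref{thm:main}, states that for fixed $\eta,\varepsilon>0$ and a fixed number of classes, every forest with $m$ leaves has a rule list with error at most $\varepsilon$ whose rules have length
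\[
d^{O(1)}\, m^{\eta}\,\sqrt{t}.
\]
This holds for every product distribution, for categorical and numerical features, and for hard votes, soft votes and boosted trees. When $m$ is polynomial in $t$ and $d=t^{o(1)}$, the bound becomes $t^{1/2+o(1)}$, and the exponent is optimal. For Boolean features of bounded bias, the depth restriction is unnecessary.

Formal work on forests has mostly studied how to compute exact reasons for individual decisions \cite{Izza,Audemard,Amadori}. Probabilistic reasons are hard to minimize for general classifiers \cite{Waeldchen}. Blanc, Lange and Tan \cite{BLT} obtain them for typical inputs from an implicit surrogate tree. Their length guarantee is polynomial in the average certificate complexity, which can be linear in $t$. Koriche and Bounia \cite{KB} learn a single set of features as a global explanation. Other methods compile a forest into one tree \cite{Vidal} or extract rule lists heuristically \cite{Deng,Obregon}. We are not aware of an earlier guarantee that is sublinear in $t$ for general forests of polynomial size.

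The closest result is due to O'Donnell and Wimmer \cite{OW}. Building on a construction of Talagrand \cite{Talagrand}, they approximate the majority of $t$ independent uniform bits by a DNF of size $2^{O(\sqrt t)}$ and show that this is optimal. In our terms, this is the forest of $t$ stumps on distinct features. They also show that depth-two formulas can be very poor approximators of simple functions, and our lower bound for $\delta$-sufficient reasons is an elementary instance of this phenomenon. For arbitrary Boolean functions, Blais and Tan \cite{BT} give approximating DNFs whose width is linear in the number of features. Lovett, Wu and Zhang \cite{LWZ} compress lists whose rules are already short.

The construction for majority relies on the winner typically leading by about $\sqrt t$ votes. Trees that share features need not behave in this way. Their votes can cancel so that a single vote decides every input. Our main technical result, Proposition~\ref{prop:margin}, shows that a margin can be restored by rewriting the vote. It uses the noise sensitivity bound for polynomial threshold functions from \cite{HKM,DRST}, but only for constant degree, whatever the depth of the forest. All proofs are given in the appendix.

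\section{Random Forests and Classes of Reasons}

We follow the setting of \cite{PYT}. Trees test conditions $X_j=v$ on categorical features and $X_j\le v$ on numerical features. We ignore features that are never tested and merge values that no test distinguishes. Every feature $X_j$, $1\le j\le n$, then has a finite domain $\Omega_j$, and an \emph{input} is a vector $\x\in\prod_j\Omega_j$. For a numerical feature, the elements of $\Omega_j$ are the intervals between consecutive thresholds.

A \emph{forest} $\rf$ consists of $t$ trees with $m$ leaves in total. There are fewer than $m$ tests, so $n,t\le m$ and $\sum_j|\Omega_j|\le 2m$. A tree \emph{reads} $X_j$ at $\x$ if the path of $\x$ tests $X_j$. The forest has \emph{depth at most $d$}, where $1\le d\le m$, if every path tests at most $d$ distinct features.

Each leaf carries a real score for each of the $c$ classes in $\class$. The output $\outf_\rf(\x)$ is the class with the largest total score, or $\bot$ if there is a tie. Majority voting is the case in which each leaf gives score $1$ to one class and $0$ to the others. Soft voting and boosted trees are special cases as well.

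A \emph{premise} is a partial assignment $\rho$ to the features, and its \emph{length} is the number of features that it assigns. Given a distribution $\mu$ over the inputs, $\rho$ is a \emph{$\delta$-sufficient reason} for $y$ if $\Pr_\mu(\outf_\rf(\x)=y\mid\rho)\ge\delta$.

\begin{definition}[Rule List]
A \emph{rule list} $\rl$ is a sequence of rules $\rho\rightarrow y$, where $\rho$ is a premise and $y\in\class\cup\{\bot\}$, such that some rule applies to every input. The first rule that applies to $\x$ \emph{decides} $\x$, and $\outf_\rl(\x)$ is its conclusion. The \emph{width} of $\rl$ is the largest length of a premise. Its \emph{error} is $\Pr_\mu(\outf_\rl(\x)\ne\outf_\rf(\x))$.
\end{definition}

\begin{example}\label{ex:tribes}
Take $s=2^d$ disjoint groups of $d$ Boolean symptoms. For each group, one tree with $d+1$ leaves votes $Pos$ if all its symptoms are present and $Neg$ otherwise. Another $s-1$ trees always vote $Pos$. This forest has $t=2s-1$ trees and outputs $Pos$ exactly if some group is complete (the tribes function). It is equivalent to a list of width $d$, with one rule per group followed by $\emptyset\rightarrow Neg$.
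\end{example}

The rules of an accurate list are almost sufficient when they are undefeated. Call a rule \emph{defeasibly $\delta$-sufficient} if its conclusion is correct with probability at least $\delta$, given that it decides the input. If the list has error $\varepsilon$ and $\delta<1$, the remaining rules decide a set of probability at most $\varepsilon/(1-\delta)$.

A list is also a bipolar argumentation graph (BAG). As in \cite{PYT}, we use one argument for each feature value, each rule and each possible output. Distinct values of a feature attack each other, and a value attacks the rules that contradict it. A rule supports its conclusion and attacks the other outputs. In addition, \emph{every rule attacks all later rules}. A labelling that accepts or rejects every argument is \emph{bi-stable} \cite{Potyka} if two conditions hold. An argument is accepted exactly if it has no accepted attacker or more accepted supporters than accepted attackers. It is rejected exactly if it has more accepted attackers than accepted supporters.

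\begin{proposition}\label{prop:bag}
The bi-stable labellings of the BAG of $\rl$ correspond one-to-one to the inputs. The labelling for $\x$ accepts precisely the feature values of $\x$, the rule that decides $\x$, and the output $\outf_\rl(\x)$.
\end{proposition}

Our upper bounds assume that $\mu$ is a product distribution. The Gibbs distribution of \cite{PYT} is a product distribution conditioned on the absence of ties. Error bounds transfer to it after division by the probability that there is no tie.

\section{Limits of Sufficient and Defeasible Reasons}

We begin with what cannot be achieved. The proofs in this section use standard arguments. In Example~\ref{ex:tribes}, a reason for $Neg$ has to exclude most groups one by one.

\begin{proposition}\label{prop:tribes}
Consider the forest from Example~\ref{ex:tribes} under the uniform distribution. The class $Neg$ has probability at least $1/4$, and every $0.9$-sufficient reason for it has length at least $0.44t$. Covering half of this class takes at least $2^{0.44t}/8$ such reasons. Every decision tree with error at most $1/100$ has at least $2^{0.44t}/8$ leaves.
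\end{proposition}

A list avoids this cost because its last rule does not have to mention the absent counterarguments. Lists have limits of their own, however.

\begin{proposition}\label{prop:lower}
Let $t$ be odd.
\begin{enumerate}
\item Let $\rf$ be the majority vote of $t$ parities on disjoint sets of $d$ Boolean features. Under the uniform distribution, every list with error at most $1/100$ has width at least $d\sqrt t/7$ and at least $2^{d\sqrt t/7}/100$ rules.
\item Let $\rf$ be the majority vote of $t$ Boolean features. Under the uniform distribution on the inputs that are decided by one vote, every list with error at most $1/4$ has width at least $(t+1)/8$.
\end{enumerate}
\end{proposition}

By item 2, neither exact lists nor lists for arbitrary distributions can have sublinear width in general. By item 1, the best we can hope for under product distributions is about $\sqrt t$.

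\section{Representing Random Forests as Rule Lists}

The output of a forest is determined by the signs of the score differences between pairs of classes. We therefore fix two classes and let
\[
f(\x)=\sum_{\dt\in\rf}f_\dt(\x)
\]
be the difference of their scores, where $f_\dt$ is the contribution of the tree $\dt$. We first rewrite $f$ as a different sum. We then show that the new sum has a good margin, and finally turn this margin into a list.

\subsection{Rewriting the Vote}

We compare the input $\x$ with a \emph{reference input} $\bu$. For a set $A$ of features, $\x^A$ denotes the input that agrees with $\bu$ on $A$ and with $\x$ elsewhere.

\begin{definition}[Joint Effect]
The \emph{joint effect} of a set $S$ of features is
\[
\partial_S f(\x,\bu)=\sum_{A\subseteq S}(-1)^{|A|}f(\x^A).
\]
\end{definition}

Joint effects depend only on the function $f$, so votes that cancel do not show up in them. The next lemma expresses $f$ through joint effects of constant order, even if the trees are deep.

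\begin{lemma}[Expansion]\label{lem:expansion}
Let $q\ge2$ be an integer. There is a family $(S_v,W_v)_{v\in V}$ of pairs of disjoint feature sets such that the \emph{terms} $\varphi_v(\x,\bu)=\partial_{S_v}f(\x^{W_v},\bu)$ have the following properties.
\begin{enumerate}
\item $f(\x)=\sum_{v\in V}\varphi_v(\x,\bu)$ for all $\x$ and $\bu$.
\item At most $dm^{1/q}$ features lie outside $W_v$, and $\varphi_v$ depends on $\x$ only through these features.
\item $|S_v|<q$, and every set $S$ equals $S_v$ for at most $|S|!$ indices $v$.
\end{enumerate}
For fixed $q$, the family can be computed from $\rf$ in polynomial time.
\end{lemma}

\subsection{The Margin of the Rewritten Vote}

A feature that is read by many trees can switch a large part of the forest on or off. We deal with such features by conditioning. Let $\load_j(\x)$ be the number of trees that read $X_j$ at $\x$, and put $\Delta=5\sqrt t\ln m$.

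\begin{definition}[Spread Distribution]
A product distribution $\nu$ is \emph{spread} if $\Pr_\nu(\load_j(\x)>\Delta)\le m^{-3}$ for every feature $X_j$ that is not constant under $\nu$.
\end{definition}

Draw $\lceil\sqrt t\rceil$ trees uniformly and independently. Let $\rho(\x)$ be the restriction of $\x$ to the features that these trees read at $\x$. Every input that satisfies $\rho(\x)$ follows the same paths in the sampled trees. Hence the premises $\rho(\x)$ partition the inputs. We call them \emph{cells}.

\begin{lemma}\label{lem:cells}
Let $\mu$ be a product distribution and $m\ge2$. With probability at least $1-1/m$ over the sampled trees and $\x\sim\mu$, the product distribution $\mu(\cdot\mid\rho(\x))$ is spread.
\end{lemma}

A feature with small load takes part in few joint effects. To make this precise, call a set \emph{$p$-random} if it contains each feature independently with probability $p$.

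\begin{lemma}\label{lem:count}
Let $\x,\bu$ be inputs and $i,h\ge1$.
\begin{enumerate}
\item At most $t(2d)^i$ sets $S$ of size $i$ have $\partial_Sf(\x,\bu)\ne0$.
\item At most $4(2d)^{2h}\,\E_A\load_j(\x^A)$ sets $S\ni j$ of size at most $h$ have $\partial_Sf(\x,\bu)\ne0$, where $A$ is $\frac1{2d}$-random.
\end{enumerate}
\end{lemma}

For a finite family of real numbers, let $\tail_K$ be the sum of their absolute values after the $K$ largest absolute values have been removed. We can now state the central fact about the rewritten vote.

\begin{proposition}[Margin]\label{prop:margin}
For every integer $q\ge2$ and every $\varepsilon\in(0,1)$, there are constants $C_1$ and $m_0$ with the following property. Let $m\ge m_0$, let $\nu$ be spread, and put
\[
K=\big\lceil C_1\,d^{\,2q^2+q}\,m^{1/q}\sqrt t\,\ln m\big\rceil .
\]
If $\x$ and $\bu$ are drawn independently from $\nu$, then with probability at least $1-\varepsilon$,
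\[
\tail_K\big((\varphi_v(\x,\bu))_{v\in V}\big)\le K\,|f(\x)|.
\]
\end{proposition}

Intuitively, we choose a scale $\lambda$ at which the joint effects, measured in units of $\lambda$ and capped at $1$, add up to somewhat more than $\sqrt t$. Then few terms exceed $\lambda$, and the others have small total weight. No feature accounts for much of the capped sum, so this sum is large at almost every input. A little noise is therefore likely to move $f$ by more than $2\lambda$. Since a little noise rarely moves $f$ across a fixed threshold, $|f(\x)|$ must typically exceed $\lambda$.

\subsection{Faithfulness of the Rule List}

A list can identify the $K$ largest terms through its priorities. It can then compare the positive and negative parts of the remainder by looking for a long tuple of terms of equal sign. The second step adapts the random conjunctions of \cite{Talagrand,OW}.

\begin{lemma}\label{lem:list}
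Let $f=\sum_{v\in V}g_v$, where each $g_v$ depends on at most $w$ features. Let $K\ge1$ be an integer, $\varepsilon\in(0,1)$ and $k=\lceil(K+1)\ln(1/\varepsilon)\rceil$. There is a random list of width at most $w(K+k)$, with conclusions in $\{+,0,-\}$, that returns the sign of $f(\x)$ with probability at least $1-\varepsilon$ for every $\x$ with $\tail_K((g_v(\x))_{v})\le K|f(\x)|$.
\end{lemma}

Applying this construction in every cell and for every pair of classes gives our main result.

\begin{theorem}\label{thm:main}
For all $\eta,\varepsilon\in(0,1)$ and $c\ge2$, there is a constant $C$ such that the following holds. For every forest with $c$ classes, $t$ trees, $m$ leaves and depth at most $d$, and for every product distribution $\mu$, there is a rule list with error at most $\varepsilon$ and width at most
\[
w=C\,d^{\,2q^2+q+1}\,m^{\eta}\sqrt t,\qquad\text{where } q=\lceil3/\eta\rceil .
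\]
It has at most $(2m+1)^w$ rules. Moreover, a random list of this width and with expected error at most $\varepsilon$ can be constructed from the forest and a single sample from $\mu$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\varepsilon$ and $c$, and consider forests with $m=t^{O(1)}$ leaves under product distributions. Assume that either
\begin{enumerate}
\item the depth is $t^{o(1)}$, or
\item the features are Boolean and take each value with probability at least a constant $p>0$, while the depth is arbitrary.
\end{enumerate}
Then there are lists with error at most $\varepsilon$, width at most $t^{1/2+o(1)}$ and at most $\exp(t^{1/2+o(1)})$ rules. For $\varepsilon\le1/100$, the exponent $1/2$ cannot be lowered in either bound.
\end{corollary}

The forest from Example~\ref{ex:tribes} satisfies both assumptions under the uniform distribution. Within this family of forests, the worst-case length is therefore $\Omega(t)$ for $0.9$-sufficient reasons and $t^{1/2+o(1)}$ for defeasibly $0.9$-sufficient reasons, if they are to cover $99\%$ of the inputs.

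\subsection{A Probabilistic Algorithm}

The list is too long to be written down in polynomial time. As with the surrogate tree in \cite{BLT}, we can instead generate only the rules that users ask for. We count arithmetic on real numbers and draws from uniform and exponential distributions as single steps.

\begin{proposition}\label{prop:algorithm}
Fix $\eta$, $\varepsilon$ and $c$. There is a randomized algorithm that receives $\rf$ and one sample from $\mu$, and then answers any fixed sequence of inputs $\x_1,\x_2,\dots$ one at a time. Its answers are jointly distributed as the rules that decide these inputs in one draw of the random list from Theorem~\ref{thm:main}. The $i$-th answer takes expected time polynomial in $m$ and $i$.
\end{proposition}

Thus all individual explanations come from one global model of the forest.

\section{Conclusions and Future Work}

For forests of polynomial size over independent features, under either assumption of Corollary~\ref{cor:main}, we determined the exponent of the rule length needed to explain almost all decisions. Attacks between reasons lower the worst case from linear to essentially the square root of the number of trees. This gives a quantitative motivation for argumentative explanations.

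The result is asymptotic. Its constants are large, the list can be exponentially long, and it improves on the trivial width $td$ only when $t$ is large compared with $m^{2\eta}$ and a power of $d$. We do not claim that the construction is practical. It remains open whether the factor $m^\eta$ can be removed. It would also be interesting to know which weakly dependent distributions, such as Markov networks with weak interactions, admit the same exponent.

\appendix
\section{Proofs}

We use three known results. Below, polynomials are multilinear, $z$ is uniform on a cube $\{0,1\}^B$, and $\|p\|_2^2=\E\,p(z)^2$.

\begin{description}
\item[(F1)] \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $Z$ be a bounded function of independent variables $\xi_1,\dots,\xi_n$. Let $Z_j$ be a bounded function of the variables other than $\xi_j$ and of further independent randomness. Then $\Var Z\le\sum_j\E(Z-Z_j)^2$.
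\item[(F2)] \emph{Bonami's lemma} \cite[Section 9.1]{ODonnell}. If $p$ has degree at most $h$, then $\E\,p^4\le9^h\|p\|_2^4$. For $p\ne0$, the Paley--Zygmund inequality then gives $\Pr(|p(z)|>\|p\|_2/2)\ge9^{-h}/2$.
\item[(F3)] \emph{Noise sensitivity} \cite[Theorem 1.3]{HKM}, see also \cite{DRST}. Obtain $z'$ from $z$ by flipping each bit independently with probability $\tau$. Let $\NS_h(\tau)$ be the supremum, over all dimensions and all $p$ of degree at most $h$, of the probability that exactly one of $p(z),p(z')$ is positive. Then $\NS_h(\tau)\le2^{O(h)}\tau^{1/(4h+6)}$.
\end{description}
We identify a vector $z$ with the set of its $1$-coordinates. By M\"obius inversion,
\begin{equation}\label{eq:moebius}
f(\x^z)=\sum_S(-1)^{|S|}\,\partial_Sf(\x,\bu)\prod_{j\in S}z_j ,
\end{equation}
and the same holds for each $f_\dt$.

\begin{proof}[Proof of Proposition~\ref{prop:bag}]
Feature and rule arguments have no supporters, so they are accepted exactly if no attacker is accepted. Hence exactly one value per feature is accepted, and these values form an input $\x$. By induction along the list, a rule is accepted exactly if it applies to $\x$ and no earlier rule is accepted. So only the deciding rule is accepted. Its conclusion has no accepted attacker. Every other output has one accepted attacker and no accepted supporter. This determines the labelling, and the labelling so described is bi-stable for every $\x$.
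\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tribes}]
We have $\Pr(Neg)=(1-1/s)^s\ge1/4$. A premise of length $\ell\le s$ leaves at least $s-\ell$ groups untouched. Given this premise, $Neg$ has probability at most $(1-1/s)^{s-\ell}\le e^{-(1-\ell/s)}$. If this is at least $0.9$, then $\ell\ge0.89s\ge0.44t$. Each $0.9$-sufficient reason thus has probability at most $2^{-0.44t}$, and covering probability $1/8$ takes at least $2^{0.44t}/8$ of them.

Consider a tree that wrongly outputs $Neg$ with probability $e_1$ and wrongly fails to output $Neg$ with probability $e_2$, where $e_1+e_2\le1/100$. Its $Neg$-leaves have total probability at least $1/4-e_2$. Those that are not $0.9$-sufficient have total probability at most $10e_1$. The remaining ones cover probability at least $0.15>1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There are no ties, so we may assume that the list computes a function $g$ with values $\pm1$. Let $w$ be its width. Call an edge of the Boolean cube \emph{cut} if $g$ differs at its ends. The earlier of the two deciding rules applies to only one end, so it mentions the feature in which the ends differ. Charging the edge to that end shows that any set $M$ of inputs spans at most $w|M|$ cut edges.

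1. We first prove the width bound for error at most $1/50$. Let $I_j$ be the probability that flipping $X_j$ changes $g$. The charging argument gives $\sum_jI_j\le2w$. Let $\chi_1,\dots,\chi_t\in\{\pm1\}$ be the votes and $Y=\sum_i\chi_i$. Flipping any of the $d$ features $X_j$ of the $i$-th parity negates $\chi_i$, so $\E[g\chi_i]\le I_j$. Hence $d\,\E[gY]\le2w$. Since $\E Y^2=t$ and $\E Y^4\le3t^2$, H\"older's inequality gives $\E|Y|\ge\sqrt{t/3}$. By Cauchy--Schwarz,
\[
\E[gY]\ge\sqrt{t/3}-2\sqrt{t/50}\ge\tfrac27\sqrt t .
\]
So $w\ge w_0:=d\sqrt t/7$.

Now suppose that a list with error at most $1/100$ has fewer than $2^{w_0}/100$ rules. Delete all rules of length at least $w_0$ and append a rule with empty premise. The new list has width below $w_0$ and error at most $1/50$, a contradiction.

2. The support $M$ consists of the two middle layers of the cube. It spans a regular graph of degree $(t+1)/2$, which has $|M|(t+1)/4$ edges. The ends of each edge have different classes. At most $|M|/4$ inputs are misclassified, so at least half of the edges are cut. Hence $|M|(t+1)/8\le w|M|$.
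\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Put $L=m^{1/q}$. Let $N(S)$ be the number of leaves whose path tests all features in $S$. If $N(S)>0$, let
\[
U(S)=\{j\mid N(S\cup\{j\})<N(S)/L\}.
\]
This set is disjoint from $S$. Since $\sum_jN(S\cup\{j\})\le dN(S)$, at most $dL$ features lie outside $U(S)$.

Fix $\bu$. Define commuting operators by $(R_jg)(\x)=g(\x^{\{j\}})$ and $D_j=I-R_j$, and write $R_W$ and $D_S$ for their products. For disjoint $S$ and $W$, we have $(D_SR_Wf)(\x)=\partial_Sf(\x^W,\bu)$. The function $f$ is a linear combination of indicators of leaves, and $D_j$ annihilates the indicator of a leaf whose path does not test $X_j$. Hence $D_Sf=0$ if $N(S)=0$.

Let $S,W$ be disjoint, $N(S)>0$ and $U=U(S)\setminus W$. Write $U_{<j}=\{i\in U\mid i<j\}$. The telescoping identity $I=R_U+\sum_{j\in U}D_jR_{U_{<j}}$ yields
\[
D_SR_Wf=D_SR_{W\cup U}f+\sum_{j\in U}D_{S\cup\{j\}}R_{W\cup U_{<j}}f .
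\]
Start with $S=W=\emptyset$. At every step, add the pair $(S,W\cup U)$ to the family, discard the summands with $N(S\cup\{j\})=0$, and expand the other summands in the same way. The two sets in each summand remain disjoint.

Every nonempty set $S$ that is expanded satisfies $1\le N(S)<m/L^{|S|}$. So $|S|<q$ and the process terminates, which proves item 1. Item 2 holds because $W\cup U\supseteq U(S)$. A member of the family is determined by the order in which the elements of $S$ were added, which proves item 3. The recursion does not depend on $\bu$ and has $O(qn^q)$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Fix $\x$. If $\load_j(\x)>\Delta$, then no sampled tree reads $X_j$ with probability at most $(1-\Delta/t)^{\sqrt t}\le m^{-5}$. Let $E$ be the event that some feature not assigned by $\rho(\x)$ has load greater than $\Delta$. Since $n\le m$, we have $\Pr(E)\le m^{-4}$. By Markov's inequality, the conditional probability of $E$ given the sampled trees and the cell exceeds $m^{-3}$ with probability at most $1/m$. Under this conditioning, $\x$ has distribution $\mu(\cdot\mid\rho)$, and the features assigned by $\rho$ are constant.
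\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $\partial_Sf\ne0$, then $\partial_Sf_\dt\ne0$ for some tree $\dt$. The function $z\mapsto f_\dt(\x^z)$ is computed by a binary decision tree of depth at most $d$, which queries $z_j$ when $\dt$ first tests $X_j$. A leaf of this binary tree contributes a multiple of $\prod_{j\in P}z_j\prod_{j\in P'}(1-z_j)$, where $P$ and $P'$ are the queries answered by $1$ and by $0$.

1. A leaf is determined by the positions of the $1$-answers on its path, so at most $\binom da$ leaves have $|P|=a$. Each contributes at most $\binom{d-a}{i-a}$ monomials of degree $i$. The number of such monomials is at most
\[
\sum_a\binom da\binom{d-a}{i-a}=2^i\binom di\le(2d)^i .
\]
The claim follows from \eqref{eq:moebius} by summing over the trees.

2. Suppose that $\partial_Sf_\dt\ne0$ for some $S\ni j$ with $|S|\le h$. Then some leaf has $P\subseteq S\subseteq P\cup P'$. The random set $A$ reaches this leaf with probability at least $(2d)^{-h}(1-\frac1{2d})^d\ge\frac12(2d)^{-h}$, and in that case $\dt$ reads $X_j$ at $\x^A$. So there are at most $2(2d)^h\,\E_A\load_j(\x^A)$ such trees. By the count above, each has at most $\sum_{i=1}^h(2d)^i\le2(2d)^h$ nonzero joint effects of order between $1$ and $h$.
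\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Put $h=q^2$ and $\kappa=9^{-h}/2$. By (F3), we can choose $\gamma\in(0,1]$ with $2\NS_h(\gamma/2)\le\kappa\varepsilon/6$. Let $C_0=\max\{8\cdot5^h,\ 96(h+1)/\varepsilon\}$. Choose $m_0\ge2^h$ with $(2/\kappa+4)m_0^{-1/h}\le\varepsilon/6$. These constants depend only on $q$ and $\varepsilon$. Define
\[
\sigma_1=\frac{m^{-1/h}}{2d},\qquad\sigma=\gamma\sigma_1,\qquad\Gamma=4(2d)^{2h},\qquad b_0=\frac{C_0\Gamma\Delta}{\sigma}.
\]
Note that $b_0\ge C_0\Gamma$ and $b_0\ge C_0\sqrt t$. For $\lambda>0$, let $\psi_\lambda(s)=\min\{|s|/\lambda,1\}$ and
\[
a_i(\lambda)=\sum_{|S|=i}\E\,\psi_\lambda(\partial_Sf(\x,\bu)),\qquad b(\lambda)=\max_{i\ge1}\sigma^ia_i(\lambda).
\]
In Steps 1--3, we prove that
\begin{equation}\label{eq:smallball}
b(\lambda)=b_0\quad\Longrightarrow\quad\Pr(|f(\x)|\le\lambda)\le\varepsilon/2 .
\end{equation}
Fix such a $\lambda$, omit it from the notation, and choose $i$ with $\sigma^ia_i=b_0$. By Lemma~\ref{lem:count}, $1<b_0\le t(2d\sigma)^i\le m^{1-i/h}$, so $i+1\le h$. By maximality, $\sigma^ia_{i+1}\le b_0/\sigma$.

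\medskip\noindent\emph{Step 1: The capped sum is concentrated.}
Let $B$ be a $\sigma$-random set, independent of $\x$ and $\bu$, and let
\[
Z=\sum_{S\subseteq B,\ |S|=i}\psi(\partial_Sf(\x,\bu)).
\]
Then $\E Z=b_0$, and $Z$ is a function of the independent triples $\xi_j=(x_j,u_j,\mathbf 1[j\in B])$. For a feature $j$, draw a fresh value from the $j$-th marginal of $\nu$. Obtain $\tilde\x$ from $\x$ and $\tilde\bu$ from $\bu$ by putting this value in position $j$. The variable
\[
Z_j=\sum_{S\subseteq B\setminus\{j\},\ |S|=i}\psi(\partial_Sf(\tilde\x,\bu))
\]
does not depend on $\xi_j$. For $j\notin S$, we have $\partial_Sf(\x,\bu)-\partial_Sf(\tilde\x,\bu)=\partial_{S\cup\{j\}}f(\x,\tilde\bu)$. Since $|\psi(s)-\psi(s')|\le\psi(s-s')$, it follows that $|Z-Z_j|\le Y_j+Y'_j$, where
\[
Y_j=\sum_{\substack{j\in S\subseteq B\\|S|=i}}\psi(\partial_Sf(\x,\bu)),\qquad
Y'_j=\sum_{\substack{S\subseteq B\setminus\{j\}\\|S|=i}}\psi(\partial_{S\cup\{j\}}f(\x,\tilde\bu)).
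\]
The pair $(\x,\tilde\bu)$ has the same distribution as $(\x,\bu)$. Therefore
\begin{equation}\label{eq:first}
\sum_j\E(Y_j+Y'_j)=ib_0+(i+1)\sigma^ia_{i+1}\le2hb_0/\sigma .
\end{equation}

If $X_j$ is constant under $\nu$, then $Y_j=Y'_j=0$. Otherwise, let $\beta=\Pr_A(\load_j(\x^A)>\Delta)$ for a $\frac1{2d}$-random set $A$. This is a function of $\x$ and $\bu$. For each fixed $A$, the input $\x^A$ has distribution $\nu$. As $\nu$ is spread, $\E\beta\le m^{-3}$. Since $\psi\le1$, item 2 of Lemma~\ref{lem:count} gives both $Y_j\le\Gamma(\Delta+t\beta)$ and $Y_j\le\Gamma t$. Hence $Y_j^2\le\Gamma\Delta Y_j+\Gamma^2t^2\beta$, and
\[
\E Y_j^2\le\Gamma\Delta\,\E Y_j+\Gamma^2t^2m^{-3}.
\]
The same bound holds for $Y'_j$ because $i+1\le h$. By (F1), \eqref{eq:first} and $nt^2\le m^3$,
\[
\Var Z\le2\sum_j\E\big(Y_j^2+(Y'_j)^2\big)\le\frac{4h\Gamma\Delta b_0}{\sigma}+4\Gamma^2\le\frac{4(h+1)}{C_0}\,b_0^2 .
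\]
Chebyshev's inequality yields $\Pr(Z<b_0/2)\le16(h+1)/C_0\le\varepsilon/6$.

\medskip\noindent\emph{Step 2: Noise moves the score.}
Given $\x,\bu,B$, consider the polynomial $p(z)=f(\x^z)-f(\x)$ on $\{0,1\}^B$. By \eqref{eq:moebius} and Lemma~\ref{lem:count}, its expected number of monomials of degree $\ell\ge1$ is at most $t(2d\sigma)^\ell\le tm^{-\ell/h}$. Recall that $m^{-1/h}\le1/2$. By Markov's inequality, $p$ has more than $t$ monomials with probability at most $2m^{-1/h}$. Likewise,
\begin{equation}\label{eq:degree}
\Pr(\deg p>h)\le2tm^{-(h+1)/h}\le2m^{-1/h}.
\end{equation}
The same calculation proves \eqref{eq:degree} for a $\sigma_1$-random set in place of $B$.

Let $G$ be the event that $Z\ge b_0/2$, that $\deg p\le h$, and that $p$ has at most $t$ monomials. Then $\Pr(\neg G)\le\varepsilon/6+4m^{-1/h}$. Assume $G$, and expand $p=\sum_S\hat p(S)\prod_{j\in S}(1-2z_j)$ in the Fourier basis. At most $2^ht$ coefficients $\hat p(S)$ are nonzero, and all of them have $|S|\le h$. The absolute values of the monomial coefficients of $p$ sum to at least $\lambda Z$. Those of $\prod_{j\in S}(1-2z_j)$ sum to $3^{|S|}$. By Cauchy--Schwarz and Parseval's identity,
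\[
\lambda b_0/2\le3^h\sum_S|\hat p(S)|\le3^h\sqrt{2^ht}\,\|p\|_2\le5^h\sqrt t\,\|p\|_2 .
\]
Since $b_0\ge8\cdot5^h\sqrt t$, we get $\|p\|_2\ge4\lambda$. By (F2), $|p(z)|>2\lambda$ with probability at least $\kappa$ over $z$.

Put $\x'=\x^z$ for a uniform $z\in\{0,1\}^B$, and let $\pi=\Pr(|f(\x)|\le\lambda<|f(\x')|)$. The preceding bound holds for every fixed $(\x,\bu,B)$ in $G$. Therefore
\begin{equation}\label{eq:pilower}
\pi\ge\kappa\big(\Pr(|f(\x)|\le\lambda)-\varepsilon/6-4m^{-1/h}\big).
\end{equation}

\medskip\noindent\emph{Step 3: Noise rarely crosses a threshold.}
We generate $(\x,\x')$ in a second way, using a standard reduction from product spaces to the cube (cf.\ \cite{BOW}). Let $B_1$ be $\sigma_1$-random and let $z_1\in\{0,1\}^{B_1}$ be uniform. Obtain $z_2$ from $z_1$ by flipping each bit with probability $\gamma/2$. Then $(\x^{z_1},\x^{z_2})$ has the same distribution as $(\x,\x')$. Indeed, in both pairs the features are independent. For each feature, the two values are independent samples with probability $\sigma/2$ and two copies of one sample otherwise.

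Condition on $\x,\bu,B_1$, and let $g(z)=f(\x^z)$ on $\{0,1\}^{B_1}$. If $|g(z_1)|\le\lambda<|g(z_2)|$, then $g-\lambda$ or $-g-\lambda$ is positive at $z_2$ but not at $z_1$. By (F3) and \eqref{eq:degree},
\[
\pi\le2\NS_h(\gamma/2)+2m^{-1/h}\le\kappa\varepsilon/6+2m^{-1/h}.
\]
Together with \eqref{eq:pilower}, this gives $\Pr(|f(\x)|\le\lambda)\le\varepsilon/3+(2/\kappa+4)m^{-1/h}\le\varepsilon/2$. This proves \eqref{eq:smallball}.

\medskip\noindent\emph{Step 4: Choosing the scale.}
The function $b$ is continuous on $(0,\infty)$ and tends to $0$ as $\lambda\to\infty$. So there are two cases. In the first, some $\lambda$ has $b(\lambda)=b_0$, and we choose it. In the second, $b(\lambda)<b_0$ for all $\lambda$. We then choose $\lambda$ smaller than all the finitely many nonzero values $|\varphi_v(\x,\bu)|$.

Because $S_v$ and $W_v$ are disjoint, $(\x^{W_v},\bu|_{S_v})$ has the same distribution as $(\x,\bu|_{S_v})$. Hence $\varphi_v(\x,\bu)$ is distributed as $\partial_{S_v}f(\x,\bu)$. In both cases, item 3 of Lemma~\ref{lem:expansion} gives
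\[
\E\sum_v\psi_\lambda(\varphi_v)\le1+\sum_{\ell=1}^{q-1}\ell!\,a_\ell(\lambda)\le1+q!\,\sigma^{1-q}b_0=1+q!\,C_0\Gamma\Delta\,(2d/\gamma)^qm^{1/q}.
\]
For a suitable $C_1=C_1(q,\varepsilon)$, the right-hand side is at most $\varepsilon K/2$. So $\sum_v\psi_\lambda(\varphi_v)\le K$ with probability at least $1-\varepsilon/2$.

When this happens, at most $K$ terms have absolute value at least $\lambda$, and the absolute values of the others sum to at most $K\lambda$. In the second case, these other terms all vanish, so the tail is $0$. In the first case, \eqref{eq:smallball} shows that $K\lambda\le K|f(\x)|$ except with probability $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
An \emph{atom} is a pair $(v,\alpha)$, where $\alpha$ assigns the at most $w$ features of $g_v$. Its \emph{value} is $g_v(\alpha)$, and it is \emph{active} at $\x$ if $\x$ satisfies $\alpha$. At every input, exactly one atom is active for each $v$. Sort the atoms by decreasing absolute value, breaking ties arbitrarily.

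The list has one \emph{block} for every set $Q$ of $K'=\min\{K,|V|\}$ atoms. The blocks are arranged in the lexicographic order of their sorted atoms. Every premise in the block of $Q$ contains the conditions of all atoms in $Q$. The last rule of the block has no further conditions and concludes $0$. Rules with contradictory premises are omitted throughout. An input $\x$ is thus decided in the first block whose atoms are all active. This is the block of the first $K'$ active atoms.

The \emph{items} of the block are the atoms that come after all atoms of $Q$, and one additional item. The additional item has no conditions, and its value $\theta$ is the sum of the values in $Q$. For every $k$-tuple of items, with repetition, whose values are all positive or all negative, we create a rule. Its premise joins the conditions of $Q$ and of the items, and its conclusion is their common sign. Its \emph{rate} is the product of their absolute values. We give each such rule an independent exponential waiting time with this rate. These rules are placed before the last rule of the block, in order of increasing time. All premises have length at most $w(K+k)$.

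Let $\x$ be decided in this block and satisfy the tail condition. Let $s_+$ and $s_-$ be the sums of the absolute values of the positive and of the negative items that are active at $\x$. Then $s_+-s_-=f(\x)$. Since $|\theta|\le|f(\x)|+\tail_K$,
\[
s_++s_-=|\theta|+\tail_K\le(2K+1)|f(\x)| .
\]
If $f(\x)=0$, then $s_+=s_-=0$ and the last rule correctly returns $0$. If $f(\x)>0$, then $s_+\le(K+1)f(\x)$, and so $s_-/s_+\le1-1/(K+1)$. The applicable rules with conclusions $+$ and $-$ have total rates $s_+^k$ and $s_-^k$. The earliest of them is wrong with probability
\[
\frac{s_-^k}{s_+^k+s_-^k}\le e^{-k/(K+1)}\le\varepsilon .
\]
The case $f(\x)<0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon'=\varepsilon/(3c^2)$, and take $m_0$ and $K$ from Proposition~\ref{prop:margin} for $q$ and $\varepsilon'$. If $m<\max\{m_0,1/\varepsilon'\}$, we list all inputs with their outputs. This list has width $n\le m$, which is bounded by a constant. So assume that $m$ is larger.

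Sample the trees that define the cells, and independently draw $\bu\sim\mu$. For a cell $\rho$, let $\bu_\rho$ be $\bu$ overwritten by $\rho$. Fix a pair of classes with score difference $f$. For every cell, apply Lemma~\ref{lem:list} with $K$ and $\varepsilon'$ to the functions $g_v=\varphi_v(\cdot,\bu_\rho)$ from Lemma~\ref{lem:expansion}, and add $\rho$ to every premise. Concatenate the resulting lists. As the cells are disjoint, every input is decided by the list of its own cell.

Let $\x\sim\mu$. Given the sampled trees and the cell $\rho=\rho(\x)$, the inputs $\x$ and $\bu_\rho$ are independent samples from $\mu(\cdot\mid\rho)$. By Lemma~\ref{lem:cells}, Proposition~\ref{prop:margin} and Lemma~\ref{lem:list}, the list returns the sign of $f(\x)$ except with probability $1/m+2\varepsilon'\le\varepsilon/c^2$. Its width is at most
\[
d\lceil\sqrt t\rceil+dm^{1/q}(K+k)=O\big(d^{\,2q^2+q+1}m^{2/q}\sqrt t\,\ln m\big),
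\]
with a constant depending only on $q$ and $\varepsilon'$. Moreover, $m^{2/q}\ln m\le qm^{3/q}\le qm^\eta$.

Now combine the lists for all $\binom c2$ pairs of classes. For every choice of one rule from each list, take the union of the premises, omitting contradictory ones, and order these choices lexicographically. The first choice that applies to $\x$ consists of the rules that decide $\x$. Its conclusion is the class that beats all others according to the chosen signs, or $\bot$ if there is none. The widths add up, and the expected error is at most $\varepsilon$. In particular, some outcome has error at most $\varepsilon$.

A rule that repeats an earlier premise never decides and can be deleted. There are at most $2m$ feature values, so at most $(2m+1)^w$ rules remain. The construction uses $\mu$ only to draw $\bu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $m\le t^a$. Under assumption 1, Theorem~\ref{thm:main} gives width at most $t^{1/2+a\eta+o(1)}$ for every fixed $\eta>0$. So the least possible width is at most $t^{1/2+o(1)}$, and the bound $(2m+1)^w$ gives the number of rules.

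Under assumption 2, let $D=\lceil\ln(2m/\varepsilon)/p\rceil$. Cut each path just before it tests its $(D+1)$-st distinct feature, and put an arbitrary leaf there. This creates at most $m$ new leaves and does not increase the total number of leaves. Each new leaf is reached with probability at most $(1-p)^D$. So the output changes with probability at most $\varepsilon/2$. The new forest has depth $O(\log t)$, and we apply the first case with error $\varepsilon/2$.

The lower bounds follow from item 1 of Proposition~\ref{prop:lower} with $d=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
The case of bounded $m$ is immediate, and it suffices to treat each pair of classes separately. We sample the trees and compute the expansion once. Given $\x$, we can find its cell, its active atoms, its block and the active items in polynomial time. If $s_+=s_-=0$, we return the last rule of the block. Otherwise, we need the applicable tuple with the smallest waiting time.

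Regard the waiting time of a tuple as the first point of a Poisson process with the rate of this tuple. Suppose that an earlier input $\x_\ell$ in the same block was answered by a point at time $\tau_\ell$. This answer reveals the processes on the region
\[
E_\ell=\{\text{tuples that apply to }\x_\ell\}\times(0,\tau_\ell],
\]
which contains exactly that point. We store $\x_\ell$ and the point. Given all stored information, the points outside the revealed regions still form a Poisson process with the original rates.

For the new input $\x_i$, generate the points of a fresh process on its applicable tuples in order of time. The gaps are exponential with rate $s_+^k+s_-^k$. To draw the tuple of a point, choose a sign with odds $s_+^k:s_-^k$. Then choose $k$ active items of this sign independently, with probabilities proportional to their absolute values. Discard the points that lie in a revealed region, and stop at the first point that does not. Among this point and the stored points whose tuples apply to $\x_i$, return and store the earliest. This samples the answer from its exact conditional distribution.

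Each point is generated and tested in time polynomial in $m$ and $i$. The time $\tau_\ell$ is exponential with the total rate of the tuples that apply to $\x_\ell$, so $E_\ell$ has expected intensity $1$. Hence at most $i-1$ points are discarded in expectation.
\end{proof}

\begin{thebibliography}{WMHK21}

\bibitem[ABB+22]{Audemard}
G.~Audemard, S.~Bellart, L.~Bounia, F.~Koriche, J.-M. Lagniez, and P.~Marquis.
Trading complexity for sparsity in random forest explanations. In \emph{AAAI}, 2022.

\bibitem[ABS+26]{Amadori}
D.~Amadori, M.~Baldi, P.~Sala, E.~M.~S. Tosato, and N.~Zerman.
Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau. arXiv:2612.50564, 2026.

\bibitem[BLM13]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BLT21]{BLT}
G.~Blanc, J.~Lange, and L.-Y. Tan.
Provably efficient, succinct, and precise explanations. In \emph{NeurIPS}, 2021.

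\bibitem[BOW08]{BOW}
E.~Blais, R.~O'Donnell, and K.~Wimmer.
Polynomial regression under arbitrary product distributions. In \emph{COLT}, 2008.

\bibitem[Bre01]{Breiman}
L.~Breiman. Random forests. \emph{Machine Learning}, 45(1):5--32, 2001.

\bibitem[BT13]{BT}
E.~Blais and L.-Y. Tan.
Approximating Boolean functions with depth-2 circuits. ECCC Report TR13-051, 2013.

\bibitem[Den19]{Deng}
H.~Deng. Interpreting tree ensembles with inTrees.
\emph{International Journal of Data Science and Analytics}, 7, 2019.

\bibitem[DRST09]{DRST}
I.~Diakonikolas, P.~Raghavendra, R.~A. Servedio, and L.-Y. Tan.
Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011, 2009.

\bibitem[HKM09]{HKM}
P.~Harsha, A.~Klivans, and R.~Meka.
Bounding the sensitivity of polynomial threshold functions. arXiv:0909.5175, 2009.

\bibitem[IM21]{Izza}
Y.~Izza and J.~Marques-Silva. On explaining random forests with SAT. In \emph{IJCAI}, 2021.

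\bibitem[KB26]{KB}
F.~Koriche and L.~Bounia. Learning global probabilistic explanations. arXiv:2611.29493, 2026.

\bibitem[LWZ19]{LWZ}
S.~Lovett, K.~Wu, and J.~Zhang.
Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.

\bibitem[Obr26]{Obregon}
J.~Obregon. RCProb: Probabilistic rule extraction from classification tree ensembles. arXiv:2604.25304, 2026.

\bibitem[O'D14]{ODonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[OW07]{OW}
R.~O'Donnell and K.~Wimmer.
Approximation by DNF: Examples and counterexamples. In \emph{ICALP}, 2007.

\bibitem[Pot21]{Potyka}
N.~Potyka. Generalizing complete semantics to bipolar argumentation frameworks. In \emph{ECSQARU}, 2021.

\bibitem[PYT22]{PYT}
N.~Potyka, X.~Yin, and F.~Toni.
Explaining random forests using bipolar argumentation and Markov networks (technical report). arXiv:2211.11699, 2022.

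\bibitem[Riv87]{Rivest}
R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2(3):229--246, 1987.

\bibitem[Tal96]{Talagrand}
M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16(2):243--258, 1996.

\bibitem[VS20]{Vidal}
T.~Vidal and M.~Schiffer. Born-again tree ensembles. In \emph{ICML}, 2020.

\bibitem[WMHK21]{Waeldchen}
S.~W\"aldchen, J.~MacDonald, S.~Hauch, and G.~Kutyniok.
The computational complexity of understanding binary classifier decisions.
\emph{Journal of Artificial Intelligence Research}, 70:351--387, 2021.

\end{thebibliography}

\end{document}
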